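\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage[shortlabels]{enumitem}

\newcommand{\program}[1]{\mathtt{#1}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\prog}{\mathsf{p}}
\newcommand{\form}{\mathsf{f}}
\newcommand{\otto}{\leftrightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\Nom}{\mathsf{Nom}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\Hen}{\mathsf{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ZZ}{\mathcal{Z}}

\begin{document}
\title{Finitary Completeness and Strong Completeness for Probabilistic Epistemic Dynamic Agentive Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finitary Completeness and Strong Completeness for PEDAL}
\institute{}
\maketitle

\begin{abstract}
Logan's logic PEDAL describes an agent's credences about the behavior of programs. Its known axiomatization uses an infinitary rule, yet is complete only for finite sets of premises. I improve it in both respects, keeping the same models. For finite sets of premises there is a complete finitary calculus, and consequence is EXPTIME-complete. For arbitrary sets of premises, Logan's one infinitary rule is enough once we add a decidable set of axioms about auxiliary symbols, which occur in proofs but not in premises or conclusions. Some such device is necessary: no Hilbert calculus in the original language whose rule instances form a Borel, or even analytic, set is sound and strongly complete.
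\end{abstract}

\section{Introduction}

We begin with the definitions, which come from \cite{logan}. Fix countably infinite sets $\At_\form$ of formula atoms and $\At_\prog$ of atomic programs. The \emph{ground formulas} and programs are those of propositional dynamic logic (PDL; see \cite{fischer,harel}) with an additional box:
\begin{gather*}
\gamma := a\in\At_\form \mid \bot \mid \neg\gamma \mid \gamma\lor\gamma \mid \dia{\pi}\gamma \mid \Box\gamma\\
\pi := \program{p}\in\At_\prog \mid \pi;\pi \mid \pi\cup\pi \mid \pi^* \mid {?\gamma}
\end{gather*}
The remaining connectives, $[\pi]$, and $\Diamond$ are the usual abbreviations, and $\dia{\pi}^m$ is a string of $m$ copies of $\dia{\pi}$. A \emph{dmff} is a ground formula containing no modality $\dia{\pi}$.

A \emph{ground model} $N=\langle S,v_\form,v_\prog,s\rangle$ consists of a set of states $S$, a formula valuation $v_\form:\At_\form\to 2^S$, a program valuation $v_\prog:\At_\prog\to 2^{S\times S}$, and a distinguished state $s$. Truth at a state and the relations $\llbracket\pi\rrbracket$ are defined as in PDL, and $\Box\gamma$ says that $\gamma$ is true at every state. We write $N\vDash\gamma$ for $N,s\vDash\gamma$, and call $\gamma$ valid when it holds in all ground models. (Logan interprets $\Box$ by an equivalence relation containing all the transition relations. Restricting to the class of $s$ shows that this makes no difference, here or below.)\medskip

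\noindent\textbf{Fact:} The valid ground formulas are the theorems of a finitary Hilbert system PDL$^\Box$. Satisfiability of ground formulas is EXPTIME-complete, and a satisfiable ground formula has a model of at most exponential size.\medskip

\noindent The system adds to PDL the S5 postulates for $\Box$ and the scheme $\dia{\pi}\gamma\to\Diamond\gamma$; see \cite[\S3]{logan}, and \cite{goranko,passy} for the universal modality in general. The lower bound holds already for PDL \cite{fischer}. The upper bounds are inherited from PDL with converse \cite{harel,vardi}. To see this, read $\Box$ as $[\upsilon^*]$, where $\upsilon$ is the union of the atomic programs in the formula, one further atomic program, and the converses of all of these.

The language $\LL_1$ of PEDAL consists of the Boolean combinations of expressions $\Pr(\gamma)\geq r$, with $\gamma$ ground and $r\in[0,1]\cap\mathbb{Q}$. We write $\Pr(\gamma)<r$ for $\neg\Pr(\gamma)\geq r$, write $\Pr(\gamma)=r$ for $\Pr(\gamma)\geq r\land\Pr(\neg\gamma)\geq 1-r$, and write $\Pr(\gamma)>0$ for $\neg\Pr(\neg\gamma)\geq 1$. Any function $P$ from ground formulas to $[0,1]$ evaluates $\LL_1$: put $P\vDash\Pr(\gamma)\geq r$ iff $P(\gamma)\geq r$, and treat the connectives classically.

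A PEDAL-model fixes the states and the formula valuation and leaves the program valuation uncertain. In \cite{logan} the uncertainty is given by a finite partition of the program valuations together with a probability for each cell. Only finite cells may have positive probability, and it is divided evenly among their members. The result is a finitely supported distribution, and every such distribution arises by using singleton cells. So we may take a \emph{pointed model} $M$ to consist of $S$, $v_\form$, and $s$ as above, program valuations $v_1,\dots,v_k$, and positive real weights $w_1,\dots,w_k$ with sum $1$. Repetitions among the $v_j$ are harmless. Put
\[
P_M(\gamma)=\sum\{w_j : \langle S,v_\form,v_j,s\rangle\vDash\gamma\},
\]
the sum being over indices $j$, and write $M\vDash A$ for $P_M\vDash A$. For $X\cup\{A\}\subseteq\LL_1$, $X\vDash A$ means that every pointed model of $X$ satisfies $A$. A calculus is \emph{strongly complete} if it derives $A$ from $X$ whenever $X\vDash A$.

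Logan's calculus has seven axiom schemes and three rules. We will refer to the following, under his labels.
\begin{itemize}[leftmargin=*,widest=(A3)]
\item[] (A1) The $\LL_1$-instances of tautologies.
\item[] (A3) $\Pr(\gamma)=1\lor\Pr(\gamma)=0$, for every dmff $\gamma$.
\item[] (R1) Modus ponens.
\item[] (R2) If $\gamma$ is a theorem of PDL$^\Box$, infer $\Pr(\gamma)=1$.
\item[] (R3) If $r>0$, infer $A\to\Pr(\gamma)\geq r$ from the infinitely many premises $A\to\Pr(\gamma)\geq r-\frac1n$, where $n\geq\frac1r$.
\end{itemize}
Derivations may have any countable ordinal length. The main theorem of \cite{logan} is that this calculus proves exactly the valid formulas. Equivalently, it captures $X\vDash A$ for finite $X$. That is the theorem we will strengthen.

\section{A Motivating Example}\label{sec:example}

Logan's agent Anne has credence at least $0.6$ in each of $\alpha=\Box(a\to[\program{p}]b)$ and $\beta=\Box(c\to[\program{q}]d)$. She is thereby committed to credence at least $0.2$ in
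\[
\rho=\Box[(?a;\program{p})\cup(?c;\program{q})](b\lor d).
\]
One would like every inference from finitely many credences to have a finite proof. Logan regards the presence of (R3) as the major drawback of his system and leaves its removal as a problem \cite[\S6]{logan}. Two of the three remedies he suggests would change the semantics, by bounding the number of states or the number of probability values.

Now let Anne examine a loop. For each $n$, she has credence at least $0.6$ that $a$ holds throughout the first $n$ rounds:
\[
X_{\mathrm{loop}}=\Big\{\Pr\Big(\bigwedge_{m<n}[\program{p}]^m a\Big)\geq 0.6 : n\geq 1\Big\}.
\]
These events decrease to $[\program{p}^*]a$, so $X_{\mathrm{loop}}\vDash\Pr([\program{p}^*]a)\geq 0.6$. But even with (R3), Logan's calculus cannot draw this conclusion. For $\{[\program{p}]^ma:m\geq0\}\cup\{\neg[\program{p}^*]a\}$ extends to a maximal finitely satisfiable set of ground formulas. Let $P$ be its characteristic function. On any finitely many ground formulas $P$ agrees with a pointed model having one valuation, so $P$ satisfies all valid $\LL_1$-formulas. It also satisfies $X_{\mathrm{loop}}$, and (R1) and (R3) preserve truth under $P$. Yet $P([\program{p}^*]a)=0$.

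\textbf{This paper shows that, for the original PEDAL-models, the infinitary rule can be dropped when the premises are finite in number, and is the only infinitary rule needed when they are not, provided proofs may use auxiliary symbols.} In detail:
\begin{enumerate}[(i)]
\item A finitary calculus in $\LL_1$ is sound and complete for finite sets of premises (Theorem~\ref{thm:fin}). Consequence from finite sets is EXPTIME-complete (Theorem~\ref{thm:exp}).
\item Adding (R3) and a decidable set of axioms about auxiliary symbols gives a calculus that derives $A$ from $X$ iff $X\vDash A$, for all $X\cup\{A\}\subseteq\LL_1$ (Theorem~\ref{thm:strong}).
\item No Hilbert calculus that stays within $\LL_1$ and has an analytic set of rule instances does the same (Theorem~\ref{thm:no}).
\end{enumerate}
No finite subset of $X_{\mathrm{loop}}$ entails Anne's conclusion, so (ii) needs an infinitary rule. By (iii), the auxiliary symbols cannot be traded for any countable, or even Borel, collection of further rule instances.

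The methods for (i) come from classical probability logic. Fagin, Halpern and Megiddo \cite{fhm} use linear programming to obtain a finitary calculus and small models for a language with linear inequalities. Heifetz and Mongin \cite{hm} axiomatize a language having only thresholds by a rule in the style of Scott's cancellation conditions \cite{scott}. Axiom (B) below is a variant of their rule. Baltazar \cite{baltazar} gives transfer theorems for probabilities placed on top of a base logic. The additional point in PEDAL is that the ground models being mixed must share their states and their formula valuation.

That point is easily handled for finitely many premises, but it is decisive for infinitely many. Each ingredient of PEDAL has, on its own, a strongly complete infinitary calculus in its own language: see \cite{orm} for probability logic with (R3) and \cite{rkv} for PDL. One might expect a combination of these calculi to work for PEDAL. Result (iii) shows that it cannot, and that the shared states are already enough to prevent it. For (ii), I borrow the use of names and witnesses from Henkin \cite{henkin} and from hybrid dynamic logic \cite{krv,passy}. The further step is to make (R3) enforce both the meaning of iteration and the finiteness of the support. The general strategy of (iii), excluding a syntactic criterion by a lower bound from descriptive set theory, appears for instance in Farah and Magidor's work on omitting types \cite{farah}.

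\section{Reasoning About Several Valuations at Once}

We first determine when separate ground models can be placed on one set of states. A \emph{vocabulary} is a set of formula atoms and atomic programs. A \emph{total bisimulation} for a vocabulary is a relation between the states of two ground models such that related states agree on the formula atoms of the vocabulary, the back and forth conditions hold for its atomic programs, and every state of either model is related to some state of the other.

\begin{lemma}\label{lem:bisim}
States related by a total bisimulation for a vocabulary satisfy the same ground formulas in that vocabulary.
\end{lemma}
\begin{proof}
This is the usual simultaneous induction, in which one also shows that back and forth hold for every program in the vocabulary. Totality gives the case of $\Box$.\qed
\end{proof}

For $\Phi\subseteq\At_\form$, the \emph{$\Phi$-color} of a state is the set of atoms of $\Phi$ true there. Ground models are \emph{$\Phi$-compatible} if the same $\Phi$-colors occur in each of them and their distinguished states have the same $\Phi$-color.

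\begin{lemma}\label{lem:glue}
Let $N_1,\dots,N_k$ be $\Phi$-compatible and let $w_1,\dots,w_k$ be positive with sum $1$. There is a pointed model $M$ with these weights such that $P_M(\gamma)=\sum\{w_j:N_j\vDash\gamma\}$ whenever the formula atoms of $\gamma$ lie in $\Phi$.
\end{lemma}
\begin{proof}
Let $N_j$ have states $S_j$ and distinguished state $s_j$. Let $S$ be the disjoint union of the $S_j$ and a new state $s$. Old states keep their colors, $s$ receives the common color of the $s_j$, and atoms outside $\Phi$ are false everywhere. By compatibility there are color-preserving maps $f_j:S\to S_j$ that are the identity on $S_j$ and send $s$ to $s_j$. Put $\langle t,t'\rangle\in v_j(\program{p})$ iff $\program{p}$ leads from $f_j(t)$ to $f_j(t')$ in $N_j$. Since $f_j$ is onto, its graph is a total bisimulation between $\langle S,v_\form,v_j,s\rangle$ and $N_j$ for $\Phi\cup\At_\prog$. Apply Lemma~\ref{lem:bisim}.\qed
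\end{proof}

If $\Phi$ is finite, compatibility is expressible. For $c\subseteq\Phi$ let $\hat c$ be the conjunction of literals saying that a state has color $c$. A \emph{$\Phi$-description} is a dmff
\[
\hat c\land\bigwedge_{b\in C}\Diamond\hat b\land\bigwedge_{b\in 2^\Phi\setminus C}\neg\Diamond\hat b,\qquad\text{where } c\in C\subseteq 2^\Phi.
\]
Every ground model satisfies a $\Phi$-description, and ground models satisfying the same one are $\Phi$-compatible.

\section{Axiomatizing Consequence Part 1: Finitely Many Premises}

For a list of ground formulas, let $\mathsf{C}_m(\beta_1,\dots,\beta_n)$ be $\bigvee_{|I|=m}\bigwedge_{i\in I}\beta_i$, where $I$ ranges over subsets of $\{1,\dots,n\}$. It says that at least $m$ entries of the list are true. The calculus PEDAL$_\fin$ consists of (A1), (A3), (R1), (R2), and the scheme
\begin{multline}
\Big(\Pr\big(\mathsf{C}_m(\gamma_1,\dots,\gamma_n,\neg\delta_1,\dots,\neg\delta_l)\big)\geq 1\land\bigwedge_{j=1}^l\Pr(\delta_j)\geq r'_j\Big)\\
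\to\bigvee_{i=1}^n\Pr(\gamma_i)\geq r_i.\tag{B}
\end{multline}
Here $m,n,l\geq 0$, formulas may be repeated, and we require
\[
\sum_{i=1}^n r_i+\sum_{j=1}^l(1-r'_j)\leq m,\qquad\text{with strict inequality if } n=0.
\]
An empty disjunction is read as a contradiction. The lists in (B) can have any finite length, but the set of axioms is decidable and all proofs are finite. We write $\vdash_\fin$ for derivability.

\begin{lemma}\label{lem:finsound}
If $X\vdash_\fin A$ then $X\vDash A$.
\end{lemma}
\begin{proof}
(A3) is valid because the truth of a dmff does not depend on the program valuation. Only (B) needs further comment. If its antecedent holds in $M$, the expected number of true entries in the list is at least $m$, so $\sum_iP_M(\gamma_i)+\sum_j(1-r'_j)\geq m$. If also $P_M(\gamma_i)<r_i$ for every $i$, the side condition makes this sum less than $m$, which is impossible.\qed
\end{proof}

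\subsection{Completeness}

\begin{lemma}\label{lem:desc}
If $\Phi$ is finite and $\chi_1,\dots,\chi_l$ are all the $\Phi$-descriptions, then $\vdash_\fin\bigvee_j\Pr(\chi_j)\geq 1$.
\end{lemma}
\begin{proof}
Use (B) with $n=0$, $m=1$, $\delta_j=\neg\chi_j$, and $r'_j=1$. The formula $\mathsf{C}_1(\neg\neg\chi_1,\dots,\neg\neg\chi_l)$ is valid, so (R2) gives $\vdash_\fin\neg\bigwedge_j\Pr(\neg\chi_j)\geq 1$. By (A3), $\vdash_\fin\Pr(\chi_j)\geq1\lor\Pr(\neg\chi_j)\geq 1$ for each $j$. The claim follows propositionally.\qed
\end{proof}

We use Motzkin's transposition theorem \cite[\S7.8]{schrijver}: if a system $Ux<b$, $Vx\leq c$ with rational coefficients has no real solution, then there are rational row vectors $y,z\geq 0$ with $yU+zV=0$ and $yb+zc\leq 0$, the last inequality being strict if $y=0$.

\begin{lemma}\label{lem:refute}
If $K=\bigwedge_{i=1}^n\Pr(\gamma_i)<r_i\land\bigwedge_{j=1}^l\Pr(\delta_j)\geq r'_j$ is unsatisfiable, then $\vdash_\fin\neg K$.
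\end{lemma}
\begin{proof}
Let $\Phi$ be the set of formula atoms in $K$. By Lemma~\ref{lem:desc} it is enough to refute $K\land\Pr(\chi)\geq 1$ for each $\Phi$-description $\chi$. So we may assume that $\delta_1$ is a $\Phi$-description and $r'_1=1$.

Let $\Omega\subseteq\{0,1\}^{n+l}$ be the set of vectors of truth values that the list $\gamma_1,\dots,\gamma_n,\neg\delta_1,\dots,\neg\delta_l$ takes in ground models. Consider the following system in unknowns $x_e$, $e\in\Omega$:
\[
x_e\geq 0,\qquad\sum_e x_e=1,\qquad\sum_e x_ee_i<r_i,\qquad\sum_e x_ee_{n+j}\leq 1-r'_j,
\]
where $1\leq i\leq n$ and $1\leq j\leq l$. Suppose it has a solution. For each $e$ with $x_e>0$, choose a ground model with vector $e$. Since $r'_1=1$, all these models satisfy $\delta_1$ and so are $\Phi$-compatible. Lemma~\ref{lem:glue}, with weights $x_e$, then gives a model of $K$. Hence there is no solution.

Apply the transposition theorem. Let $y_i\geq0$ and $z_j\geq 0$ be the multipliers of the last two groups of constraints, and let $-m$ be the net multiplier of the equation. We obtain
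\begin{align}
\sum_iy_ie_i+\sum_jz_je_{n+j}&\geq m\quad\text{for all }e\in\Omega,\label{eq:count}\\
\sum_iy_ir_i+\sum_jz_j(1-r'_j)&\leq m,\quad\text{strictly if all }y_i=0.\label{eq:side}
\end{align}
By (\ref{eq:side}), $m\geq 0$. After scaling, $m$ and all the $y_i$ and $z_j$ are natural numbers. Form the list containing $y_i$ copies of each $\gamma_i$ and $z_j$ copies of each $\neg\delta_j$. By (\ref{eq:count}), $\mathsf{C}_m$ of this list is valid, so (R2) gives it probability $1$. By (\ref{eq:side}), the corresponding instance of (B) is an axiom. Together these refute $K$.\qed
\end{proof}

\begin{theorem}\label{thm:fin}
For finite $X\subseteq\LL_1$ and $A\in\LL_1$, $X\vdash_\fin A$ iff $X\vDash A$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:finsound}. If $X\vDash A$, every disjunct in a disjunctive normal form of $\bigwedge X\land\neg A$ is unsatisfiable, and so is refutable by Lemma~\ref{lem:refute}. Thus $\vdash_\fin\bigwedge X\to A$.\qed
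\end{proof}

\subsection{Complexity}

\begin{theorem}\label{thm:exp}
With thresholds written in binary, satisfiability in $\LL_1$ and consequence from finite sets are EXPTIME-complete. A satisfiable formula with $n$ probability terms has a pointed model with at most $n+1$ valuations and at most exponentially many states.
\end{theorem}
\begin{proof}
It suffices to treat satisfiability. Hardness holds because $\Pr(\gamma)\geq1$ is satisfiable iff $\gamma$ is.

Let $A$ have terms $\Pr(\gamma_1),\dots,\Pr(\gamma_n)$. In a pointed model, the vector of their values is a convex combination of the vectors of truth values given by the valuations. By Carath\'eodory's theorem, at most $n+1$ of the valuations, suitably reweighted, give the same vector. For $e^j\in\{0,1\}^n$, let $\tau_j$ be the conjunction saying that $\gamma_1,\dots,\gamma_n$ have truth values $e^j$, but with each atomic program $\program{p}$ replaced by a separate copy $\program{p}_j$. A ground model for $k$ copies of the programs is the same thing as $k$ program valuations over shared $S$, $v_\form$, and $s$. Therefore $A$ is satisfiable iff there is a list $e^1,\dots,e^k$ with $k\leq n+1$ such that
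\begin{enumerate}[(a)]
\item some positive weights $w_j$ with sum $1$ make $A$ true when each $\Pr(\gamma_i)$ is given the value $\sum_jw_je^j_i$, and
\item the ground formula $\tau_1\land\dots\land\tau_k$ is satisfiable.
\end{enumerate}
There are $2^{O(n^2)}$ lists. To decide (a), try each truth assignment to the atomic subformulas of $A$ and solve a linear system. The formula in (b) has polynomial length, so the Fact decides (b) in exponential time and also gives the bound on the number of states.\qed
\end{proof}

\section{Axiomatizing Consequence Part 2: Arbitrary Premises}

A model for an infinite set of premises must meet three demands that its finite subsets do not enforce. The valuations must use the same states, each true formula $\dia{\pi^*}\delta$ must be fulfilled in finitely many steps, and there must be only finitely many valuations. We meet the first demand by naming states. The other two each say that a certain natural number exists. We meet them by introducing an event whose probability is the reciprocal of that number. Rule (R3) prevents a positive probability from being infinitesimal, and so prevents the number from being infinite.

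\subsection{Axioms}

Add a set $\Nom=\{i_0,i_1,\dots\}$ of new formula atoms, the \emph{names}, and write $@_i\delta$ for $\Box(i\to\delta)$. Ground formulas and programs built from the original vocabulary and the names are called \emph{plain}. Fix an effective enumeration $\langle\theta_n,\eta_n,\pi_n,\delta_n\rangle_{n\geq1}$ of all quadruples with $\theta_n,\eta_n,\delta_n$ plain formulas and $\pi_n$ a plain program, such that the $n$th quadruple contains no names other than $i_0,\dots,i_{n-1}$. To obtain one, pad any effective enumeration with copies of a name-free quadruple.

Next add new atomic programs $\program{g}_0$ and $\program{g}_{i,\pi,\delta}$, one for each name $i$ and each plain $\pi$ and $\delta$. The formulas $g_0=\dia{\program{g}_0}\top$ and $g_{i,\pi,\delta}=\dia{\program{g}_{i,\pi,\delta}}\top$ are the \emph{gauges}. The enlarged vocabulary is again countable, so everything proved so far applies to it.

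The calculus PEDAL$_\Hen$ consists of PEDAL$_\fin$ and (R3) over the enlarged vocabulary, together with the following decidable set of axioms. In them $i$ is a name, $g$ is a gauge, $\pi$ and $\delta$ are plain, and $n\geq 1$.
\begin{enumerate}[({H}1),leftmargin=*]
\item $\Pr(i_0)\geq 1$, \ $\Pr(\Diamond i)\geq 1$, \ and \ $\Pr(\Diamond(i\land\delta)\to @_i\delta)\geq 1$.
\item $\Pr\big(\theta_n\land\Diamond(\eta_n\land\dia{\pi_n}\delta_n)\big)>0\to\Pr\big(\theta_n\land\Diamond(\eta_n\land\dia{\pi_n}(i_n\land\delta_n))\big)>0$.
\item $\Pr(g)>0$.
\item $\big(\Pr(g_0)\geq\frac1n\land\Pr(\delta)>0\big)\to\Pr(\delta)\geq\frac1n$.
\item $\Pr(g_{i,\pi,\delta})\geq\frac1n\to\Pr\big(@_i(\dia{\pi^*}\delta\to\bigvee_{m<n}\dia{\pi}^m\delta)\big)\geq 1$.
\end{enumerate}
Write $\vdash_\Hen$ for derivability. The symbol $\LL_1$ continues to denote the original language. Like Henkin's witness axioms, (H1)--(H5) are stipulations about the new symbols and are not valid. The next lemma shows that they yield no incorrect inference in $\LL_1$.

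\begin{lemma}\label{lem:Hsound}
If $X\cup\{A\}\subseteq\LL_1$ and $X\vdash_\Hen A$, then $X\vDash A$.
\end{lemma}
\begin{proof}
Let $M\vDash X$, with distinguished state $s$, valuations $v_1,\dots,v_k$, and weights $w_j$. We interpret the names as singletons, in order. Let $i_0$ name $s$. Suppose that $i_0,\dots,i_{n-1}$ have been interpreted. If some $v_j$ makes $\theta_n\land\Diamond(\eta_n\land\dia{\pi_n}\delta_n)$ true at $s$, choose one such $v_j$ and, under it, a $\pi_n$-transition from an $\eta_n$-state to a $\delta_n$-state. Let $i_n$ name the endpoint of that transition. Otherwise let $i_n$ name $s$. This makes (H1) and (H2) true.

Now assign a positive integer $n(g)$ to each gauge. Choose $n(g_0)$ with $1/n(g_0)\leq\min_jw_j$. Choose $n(g_{i,\pi,\delta})$ to be an $n$ for which $@_i(\dia{\pi^*}\delta\to\bigvee_{m<n}\dia{\pi}^m\delta)$ holds under every $v_j$. Such an $n$ exists because $i$ names one state and there are finitely many valuations.

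For $u\in(0,1]$, extend $v_j$ to $v_{j,u}$ by interpreting the program of each gauge $g$ as the identity if $u\leq 1/n(g)$, and as the empty relation otherwise. With $\lambda$ for Lebesgue measure, put
\[
P(\gamma)=\sum_jw_j\cdot\lambda\{u:\gamma\text{ is true at $s$ under }v_{j,u}\}.
\]
Any finitely many gauges cut $(0,1]$ into finitely many intervals on which their interpretations are constant. So $P$ is well defined. Choosing one $u$ from each interval also shows that, on any finitely many ground formulas, $P$ agrees with a pointed model. Hence $P$ satisfies every valid formula of the enlarged language, including the axioms of PEDAL$_\fin$ and the conclusions of (R2).

On plain formulas $P$ agrees with the expansion of $M$ by the names, so it satisfies $X$, (H1), and (H2). Since $P(g)=1/n(g)$, it satisfies (H3), and $P(g)\geq\frac1n$ holds only if $n\geq n(g)$. This gives (H4) and (H5). Finally, (R1) and (R3) preserve truth under the real-valued function $P$. By induction on derivations $P\vDash A$, and so $M\vDash A$.\qed
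\end{proof}

\subsection{Completeness}

In this subsection a set is \emph{consistent} if no contradiction is derivable from it in PEDAL$_\Hen$. The deduction theorem holds by induction on derivations. In the case of (R3), rewrite $B\to(A\to C)$ as $(B\land A)\to C$ before applying the rule. The first lemma is the standard extension argument for (R3), as in \cite[Ch.~3]{orm}.

\begin{lemma}\label{lem:lind}
If $X$ is consistent, there is a function $P$ from the ground formulas of the enlarged language to $[0,1]$ that satisfies $X$ and all the axioms. Moreover $P$ gives valid formulas the value $1$, agrees on equivalent formulas, and is additive on incompatible formulas.
\end{lemma}
\begin{proof}
Enumerate the probabilistic formulas of the enlarged language as $B_0,B_1,\dots$, and build consistent sets $X=X_0\subseteq X_1\subseteq\cdots$. If $X_m\cup\{B_m\}$ is consistent, add $B_m$. Otherwise $X_m\vdash_\Hen\neg B_m$, and we add $\neg B_m$. If in this second case $B_m$ is $\Pr(\gamma)\geq r$, then $r>0$ by Theorem~\ref{thm:fin}, and we also add $\Pr(\gamma)<r-\frac1n$ for some $n\geq\frac1r$ that preserves consistency. There is such an $n$, since otherwise (R3) would give $X_m\vdash_\Hen B_m$.

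The union $X^*$ contains every axiom and exactly one of $B$ and $\neg B$ for each $B$. Its finite subsets are consistent, and hence satisfiable by Theorem~\ref{thm:fin}. In particular, for each $\gamma$ the set of $r$ with $(\Pr(\gamma)\geq r)\in X^*$ contains $0$ and is closed downward. Let $P(\gamma)$ be its supremum. If $(\Pr(\gamma)\geq r)\notin X^*$, then by construction $P(\gamma)\leq r-\frac1n$ for some $n$. So $P(\gamma)\geq r$ iff $(\Pr(\gamma)\geq r)\in X^*$, and it follows that $P\vDash X^*$.

Given finitely many ground formulas and $\varepsilon>0$, a finite subset of $X^*$ confines their probabilities to within $\varepsilon$ of their $P$-values. That subset has a pointed model $M$. The three remaining properties are linear equations that hold of every $P_M$, so letting $\varepsilon$ tend to $0$ shows that they hold of $P$.\qed
\end{proof}

Fix such a $P$. A \emph{type} is a set of plain formulas that contains the valid ones, is closed under modus ponens, and contains exactly one of $\delta$ and $\neg\delta$ for each plain $\delta$.

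\begin{lemma}\label{lem:types}
There are types $\Delta_1,\dots,\Delta_k$ and positive $w_1,\dots,w_k$ with sum $1$ such that:
\begin{enumerate}[(a)]
\item $P(\delta)=\sum\{w_j:\delta\in\Delta_j\}$ for every plain $\delta$;
\item all the $\Delta_j$ contain the same dmffs;
\item if $\Diamond(\eta\land\dia{\pi}\delta)\in\Delta_j$, then $\Diamond(\eta\land\dia{\pi}(i\land\delta))\in\Delta_j$ for some name $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (H3), $P(g_0)\geq\frac1n$ for some $n$. By (H4), every plain formula of positive probability has probability at least $\frac1n$. So there is a longest list $\zeta_1,\dots,\zeta_k$ of pairwise incompatible plain formulas of positive probability. Put $w_j=P(\zeta_j)$. These numbers sum to $1$, or we could append $\neg\bigvee_j\zeta_j$ to the list. For each plain $\delta$, one of $P(\zeta_j\land\delta)$ and $P(\zeta_j\land\neg\delta)$ is $w_j$ and the other is $0$, or we could split $\zeta_j$ in two. It follows that
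\[
\Delta_j=\{\delta\text{ plain}:P(\zeta_j\land\delta)>0\}
\]
is a type and that (a) holds. Part (b) follows from (a) and (A3). Part (c) is the instance of (H2) for the quadruple $\langle\zeta_j,\eta,\pi,\delta\rangle$.\qed
\end{proof}

For each name $i$, let $\Gamma^j_i=\{\delta:@_i\delta\in\Delta_j\}$.

\begin{lemma}\label{lem:names}
For plain $\delta$, we have $\delta\in\Gamma^j_i$ iff $\Diamond(i\land\delta)\in\Delta_j$. Each $\Gamma^j_i$ is a type, and $\Gamma^j_{i_0}=\Delta_j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:types}(a), the ground formulas in (H1) belong to $\Delta_j$. This and the validity of $(\Diamond i\land @_i\delta)\to\Diamond(i\land\delta)$ give the first claim. Since $@_i$ is a normal box, $\Gamma^j_i$ contains the valid plain formulas and is closed under modus ponens. By the first claim, $\neg\delta\in\Gamma^j_i$ iff $\Diamond(i\land\neg\delta)\in\Delta_j$, that is, iff $\delta\notin\Gamma^j_i$. So $\Gamma^j_i$ is a type. Finally, $i_0\in\Delta_j$ and $(i_0\land @_{i_0}\delta)\to\delta$ is valid. Thus $\Gamma^j_{i_0}\subseteq\Delta_j$, and as both are types they are equal.\qed
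\end{proof}

The canonical pointed model $M^{\mathsf c}$, for the original vocabulary, has states $\Nom$, distinguished state $i_0$, weights $w_1,\dots,w_k$, and
\[
v_\form(a)=\{i:a\in\Gamma^j_i\},\qquad v_j(\program{p})=\{\langle i,i'\rangle:\dia{\program{p}}i'\in\Gamma^j_i\}.
\]
Because $@_ia$ is a dmff, Lemma~\ref{lem:types}(b) shows that $v_\form$ does not depend on $j$. This is how the names provide a shared set of states. Let $N_j=\langle\Nom,v_\form,v_j,i_0\rangle$, and write $\llbracket\pi\rrbracket_j$ for the relations of $N_j$.

\begin{lemma}\label{lem:truth}
Let $\gamma$ and $\pi$ be in the original vocabulary. For all $j$ and all names $i$:
\begin{enumerate}[(a)]
\item $N_j,i\vDash\gamma$ iff $\gamma\in\Gamma^j_i$;
\item for every plain $\delta$, $\dia{\pi}\delta\in\Gamma^j_i$ iff there is $i'$ with $\langle i,i'\rangle\in\llbracket\pi\rrbracket_j$ and $\delta\in\Gamma^j_{i'}$.
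\end{enumerate}
\end{lemma}
\begin{proof}
We use simultaneous induction on $\gamma$ and $\pi$, and suppress $j$.

In (a), the atomic case holds by definition, the Boolean cases hold because $\Gamma_i$ is a type, and the case $\dia{\pi}\gamma$ follows from (b) for $\pi$ and (a) for $\gamma$. For $\Box\gamma$, note that $\Diamond i\to(@_i\Box\gamma\otto\Box\gamma)$ is valid, so $\Box\gamma\in\Gamma_i$ iff $\Box\gamma\in\Delta$. If $\Box\gamma\in\Delta$, then $\gamma\in\Gamma_{i'}$ for every $i'$. If not, then $\Diamond(\top\land\dia{?\top}\neg\gamma)\in\Delta$. Lemma~\ref{lem:types}(c) gives $i'$ with $\Diamond(i'\land\neg\gamma)\in\Delta$, and then $\gamma\notin\Gamma_{i'}$. Now apply (a) for $\gamma$.

In (b), first let $\pi=\program{p}$. If $\dia{\program{p}}\delta\in\Gamma_i$, then Lemmas~\ref{lem:names} and~\ref{lem:types}(c) give $i'$ with $\Diamond(i\land\dia{\program{p}}(i'\land\delta))\in\Delta$. So $\Delta$ contains $\Diamond(i\land\dia{\program{p}}i')$ and $\Diamond(i'\land\delta)$, whence $\dia{\program{p}}i'\in\Gamma_i$ and $\delta\in\Gamma_{i'}$. The converse follows from the validity of $(@_i\dia{\program{p}}i'\land @_{i'}\delta)\to @_i\dia{\program{p}}\delta$.

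For composition and choice, use the inductive hypothesis and the validities $\dia{\pi_1;\pi_2}\delta\otto\dia{\pi_1}\dia{\pi_2}\delta$ and $\dia{\pi_1\cup\pi_2}\delta\otto(\dia{\pi_1}\delta\lor\dia{\pi_2}\delta)$. For tests, use $\dia{?\gamma}\delta\otto(\gamma\land\delta)$ and (a) for $\gamma$.

For $\pi^*$, repeated use of (b) for $\pi$ shows that $\dia{\pi}^m\delta\in\Gamma_i$ iff there is $i'$ with $\langle i,i'\rangle\in\llbracket\pi\rrbracket^m$ and $\delta\in\Gamma_{i'}$. It remains to show that $\dia{\pi^*}\delta\in\Gamma_i$ iff $\dia{\pi}^m\delta\in\Gamma_i$ for some $m$. From right to left this holds because $\dia{\pi}^m\delta\to\dia{\pi^*}\delta$ is valid. For the other direction, (H3) gives $n$ with $P(g_{i,\pi,\delta})\geq\frac1n$. By (H5) and Lemma~\ref{lem:types}(a), the formula $\dia{\pi^*}\delta\to\bigvee_{m<n}\dia{\pi}^m\delta$ then belongs to the type $\Gamma_i$.\qed
\end{proof}

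\begin{theorem}\label{thm:strong}
For every $X\subseteq\LL_1$, finite or infinite, and every $A\in\LL_1$, $X\vdash_\Hen A$ iff $X\vDash A$.
\end{theorem}
\begin{proof}
One direction is Lemma~\ref{lem:Hsound}. If $X\not\vdash_\Hen A$, then $X\cup\{\neg A\}$ is consistent. Take $P$ for this set from Lemma~\ref{lem:lind} and build $M^{\mathsf c}$. For $\gamma$ in the original vocabulary, Lemmas~\ref{lem:names} and~\ref{lem:truth} give $N_j\vDash\gamma$ iff $\gamma\in\Delta_j$. By Lemma~\ref{lem:types}(a), $P_{M^{\mathsf c}}(\gamma)=P(\gamma)$. So $M^{\mathsf c}$ satisfies $X\cup\{\neg A\}$.\qed
\end{proof}

Since Logan's calculus is sound and proves every valid formula, it proves (B). Theorem~\ref{thm:strong} therefore also says that adding (H1)--(H5) to his calculus, with no new rule, makes it strongly complete for $\LL_1$.

\section{Addressing the Auxiliary Symbols}

Could further infinitary rules, such as an $\omega$-rule for iteration, take the place of the auxiliary symbols? To answer this we need a general notion of calculus. A \emph{Hilbert calculus in $\LL_1$} is a set $\RR\subseteq 2^{\LL_1}\times\LL_1$ of rule instances $\langle Y,B\rangle$, read `from $Y$ infer $B$'. We write $X\vdash_\RR A$ if $A$ lies in the least superset of $X$ closed under $\RR$. Axioms are the instances with $Y=\emptyset$. Rules that apply only to theorems are covered by taking their conclusions as axioms.

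The set $2^{\LL_1}\times\LL_1$ is a Polish space, so we can ask that $\RR$ be analytic. This is a weak requirement. It is met by every countable $\RR$, effective or not. It is also met when the rules are given by countably many schemes, each with countably many metavariables and a Borel side condition. Some requirement is needed, since otherwise $\RR$ could be the relation $\vDash$ itself.

By a \emph{tree} we mean a nonempty set of finite sequences of natural numbers that is closed under initial segments. We use the classical theorem that, in the Polish space of trees, the trees with no infinite branch do not form an analytic set \cite[\S27.A, \S32.B]{kechris}. For each tree we will describe two ground models whose theories can be realized on shared states just when the tree has an infinite branch.

Let $J$ be the disjoint union of $\omega$ and $\omega\times\omega$, and give $\ZZ=2^{\omega\times\omega}\times\omega^J$ the product topology. Choose distinct formula atoms $d$ and $a_{j,l}$ ($j,l\in\omega$), and distinct atomic programs $\program{p}$ and $\program{q}_e$ ($e\in J$). For $D\subseteq\ZZ$, define the ground model $N(D)$ as follows.
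\begin{itemize}
\item The states are the natural numbers and the points of $D$. The distinguished state is $0$.
\item The atom $d$ is true exactly on $D$, and $a_{j,l}$ is true exactly at those $\langle x,h\rangle\in D$ with $x(j,l)=1$.
\item The program $\program{p}$ leads from $n+1$ to $n$, and $\program{q}_e$ leads from $\langle x,h\rangle$ to $h(e)$.
\item There are no other transitions, and all other atoms are false everywhere.
\end{itemize}
Thus $x$ is recorded by the formula valuation, which is shared in a PEDAL-model, while $h$ is recorded by the program valuation, which is not.

\begin{lemma}\label{lem:closure}
If $D$ and $D'$ have the same closure, then $N(D)$ and $N(D')$ satisfy the same ground formulas.
\end{lemma}
\begin{proof}
The symbols $a_{j,l}$ and $\program{q}_e$ in a formula determine a finite set of coordinates of $\ZZ$. Relate each natural number to itself, and relate points of $D$ and $D'$ that agree on those coordinates. This is a bisimulation for the vocabulary of the formula, and it is total because the closures coincide. Apply Lemma~\ref{lem:bisim}.\qed
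\end{proof}

\begin{lemma}\label{lem:decode}
Let $D$ be closed, and let $N$ satisfy the same ground formulas as $N(D)$. Let $t$ be a state of $N$ where $d$ is true, and put $x(j,l)=1$ iff $a_{j,l}$ is true at $t$. Then $\langle x,h\rangle\in D$ for some $h$.
\end{lemma}
\begin{proof}
For each $e$, the formula $\Box(d\to\dia{\program{q}_e}\dia{\program{p}^*}[\program{p}]\bot)$ holds in $N(D)$, and hence in $N$. So we can choose $h(e)$ such that $\eta_e=\dia{\program{q}_e}\dia{\program{p}}^{h(e)}[\program{p}]\bot$ is true at $t$. In $N(D)$, $\eta_e$ is true at $\langle x',h'\rangle$ iff $h'(e)=h(e)$.

Given finitely many coordinates, let $\eta$ be the conjunction of $d$, the corresponding literals in the $a_{j,l}$ that are true at $t$, and the corresponding formulas $\eta_e$. Then $\Diamond\eta$ holds in $N$, and hence in $N(D)$. So some point of $D$ agrees with $\langle x,h\rangle$ on those coordinates. As $D$ is closed, $\langle x,h\rangle\in D$.\qed
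\end{proof}

The $j$th \emph{row} of $x\in2^{\omega\times\omega}$ is $x_j=x(j,\cdot)\in 2^\omega$. A row is \emph{long} if it contains infinitely many $1$s. It \emph{follows} the tree $T$ if $\langle m_1,\dots,m_n\rangle\in T$ whenever $0^{m_1}1\cdots0^{m_n}1$ is an initial segment of it. Following $T$ is a closed condition, and it is preserved when a final segment of the row is replaced by zeros. Some long row follows $T$ iff $T$ has an infinite branch. Define the nonempty closed sets
\begin{align*}
F_T&=\{\langle x,h\rangle: x_j\text{ follows }T\text{ for all }j\geq h(0)\},\\
G&=\{\langle x,h\rangle: h(j)\geq j,\ h(j,l)\geq l,\text{ and }x(h(j),h(j,l))=1\text{ for all }j,l\}.
\end{align*}
Then $x$ is the first component of a point of $F_T$ iff all but finitely many of its rows follow $T$. It is the first component of a point of $G$ iff infinitely many of its rows are long.

Let $P_T(\gamma)$ be the average of the truth values of $\gamma$ in $N(F_T)$ and in $N(G)$, and let $X_T=\{A\in\LL_1:P_T\vDash A\}$.

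\begin{lemma}\label{lem:borel}
The map $T\mapsto X_T$ is Borel.
\end{lemma}
\begin{proof}
Let $E$ be the countable set of points of $\ZZ$ with finitely many nonzero coordinates. A point $\langle x,h\rangle$ of $F_T$ remains in $F_T$ if we set $x$ to zero outside $\{0,\dots,L\}^2$ and set $h$ to zero outside a finite set containing the coordinate $0$. So $E\cap F_T$ is dense in $F_T$, and by Lemma~\ref{lem:closure} we may compute $P_T$ from $N(E\cap F_T)$.

For $z\in E$, the condition $z\in F_T$ is clopen in $T$. For $t,t'\in\omega\cup E$, consider the conditions `$t$ is a state of $N(E\cap F_T)$ satisfying $\gamma$' and `$t$ and $t'$ are states of $N(E\cap F_T)$ related by $\llbracket\pi\rrbracket$'. These are Borel in $T$ by simultaneous induction on $\gamma$ and $\pi$, since each semantic clause uses only complements and countable unions and intersections. The model $N(G)$ does not depend on $T$. So $P_T(\gamma)$ is Borel in $T$ for each $\gamma$, and $\{T:A\in X_T\}$ is Borel for each $A$.\qed
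\end{proof}

\begin{lemma}\label{lem:branch}
$X_T$ is satisfiable iff $T$ has an infinite branch. In that case it has a pointed model with two valuations, each of weight $\frac12$.
\end{lemma}
\begin{proof}
Suppose that $M\vDash X_T$, so that $P_M=P_T$. Let $N_1,\dots,N_k$ be the ground models given by the valuations of $M$. One of them satisfies the same ground formulas as $N(F_T)$. Otherwise we could choose for each $j$ a formula $\gamma_j$ true in $N(F_T)$ and false in $N_j$, and then $P_M(\bigwedge_j\gamma_j)=0$ while $P_T(\bigwedge_j\gamma_j)\geq\frac12$. Likewise, one of them satisfies the same ground formulas as $N(G)$.

Since $P_T(\Diamond d)=1$, there is a state $t$ of $M$ where $d$ is true. The $N_j$ share their states and their formula valuation, so $t$ determines the same $x$ in all of them. Two applications of Lemma~\ref{lem:decode} show that all but finitely many rows of $x$ follow $T$, and that infinitely many are long. So some long row follows $T$, and $T$ has an infinite branch.

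Conversely, let $y$ be a long row that follows $T$. Let $U$ be the set of those $x$ all but finitely many of whose rows equal $y$. Let $F'$ and $G'$ consist of the points of $F_T$ and $G$, respectively, whose first component lies in $U$. Every member of $U$ is the first component of a point of $F'$ and of a point of $G'$. So $N(F')$ and $N(G')$ are $\At_\form$-compatible.

The set $F'$ is dense in $F_T$: given $\langle x,h\rangle\in F_T$, keep $h$ and replace all rows beyond any chosen one by $y$. The set $G'$ is dense in $G$ as well. Given $\langle x,h\rangle\in G$ and $L$, choose $L'$ greater than $L,h(0),\dots,h(L)$, and replace the rows of index at least $L'$ by $y$. Keep $h(j)$ and all $h(j,l)$ for $j\leq L$. For $j>L$, change $h(j)$ to $\max(j,L')$, and change $h(j,l)$ to a position at or beyond $l$ where $y$ has a $1$. The new point lies in $G'$ and agrees with $\langle x,h\rangle$ on all coordinates whose first index is at most $L$.

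By Lemma~\ref{lem:closure}, $N(F')$ and $N(G')$ satisfy the same ground formulas as $N(F_T)$ and $N(G)$, respectively. Lemma~\ref{lem:glue}, with both weights $\frac12$, now gives $M$ with $P_M=P_T$.\qed
\end{proof}

\begin{theorem}\label{thm:no}
There is no analytic Hilbert calculus $\RR$ in $\LL_1$ such that, for all $X\cup\{A\}\subseteq\LL_1$, $X\vdash_\RR A$ iff $X\vDash A$.
\end{theorem}
\begin{proof}
Suppose $\RR$ is one. Each $X_T$ contains exactly one of $A$ and $\neg A$ for every $A$. If $X_T$ is satisfiable, it is therefore the set of all formulas true in some pointed model, and by soundness it is closed under $\RR$. If $X_T$ is unsatisfiable, then by strong completeness it derives every formula, and so it is not closed under $\RR$. By Lemma~\ref{lem:branch}, $T$ has no infinite branch iff
\[
\text{there is }\langle Y,B\rangle\in\RR\text{ with }Y\subseteq X_T\text{ and }B\notin X_T.
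\]
By Lemma~\ref{lem:borel}, this condition defines the projection of an analytic set. So the trees with no infinite branch form an analytic set, a contradiction.\qed
\end{proof}

The theorem is not an artifact of the requirement that supports be finite but of unbounded size. The same proof applies if we allow at most two valuations. It also applies if we allow all countably additive measures on valuations for which ground formulas define measurable events. In that case only the first paragraph of the proof of Lemma~\ref{lem:branch} changes. The valuations satisfying the whole theory of $N(F_T)$ form a decreasing intersection of events of probability at least $\frac12$, so there is such a valuation, and likewise for $N(G)$.

\section{Conclusion}

We can now supply Anne's two inferences. For the first, $(\alpha\land\beta)\to\rho$ is valid, so (R2) gives $\Pr(\mathsf{C}_1(\rho,\neg\alpha,\neg\beta))\geq 1$. Since $0.2+0.4+0.4\leq 1$, a single instance of (B) yields
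\[
\vdash_\fin(\Pr(\alpha)\geq 0.6\land\Pr(\beta)\geq 0.6)\to\Pr(\rho)\geq 0.2.
\]

For the loop, let $g$ be the gauge $g_{i_0,\program{p},\neg a}$, and let $A$ be $\Pr([\program{p}^*]a)<0.6$. For each $n\geq1$, the $n$th member of $X_{\mathrm{loop}}$, the axiom $\Pr(i_0)\geq 1$, and the $n$th instance of (H5) for $g$ together entail $\Pr(g)\geq\frac1n\to\neg A$. They therefore entail $A\to\Pr(\neg g)\geq 1-\frac1n$, and by Theorem~\ref{thm:fin} this step has a finite proof. One application of (R3) gives $A\to\Pr(\neg g)\geq 1$, and (H3) then gives $\neg A$. So $X_{\mathrm{loop}}\vdash_\Hen\Pr([\program{p}^*]a)\geq 0.6$.

The same holds in general. Whatever follows from finitely many of Anne's credences has a finite proof, and whether it follows can be decided in exponential time. Whatever follows from infinitely many has a proof whose only infinitary rule is (R3), as long as she may introduce names and gauges along the way.

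\end{document}
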